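# How Long Should a Random Hidden Unit Be Kept? Minimax Specification Testing with Narrow Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network specification test can keep one set of random hidden units for the whole sample or, like the WELM⁺ test of Cho and White, draw new units for every observation. We ask what misspecification can be detected under these and other ways of assigning units to observations. With $k$ regressors, $m<k$ units per observation, and alternatives of smoothness $s$, we find the minimax separation rates up to constants. Keeping one layer gives $(\log n)^{-s}$. Redrawing it every time gives $n^{-2s/(4s+3k-2m)}$. Keeping random layers for blocks of unequal lengths beats both. For $m\ge2$ it gives $n^{-2s/(4s+2k-m)}$, and sequential tuning of the weights cannot improve this. For $m=1$, the sample size must be larger by a factor of order $(\log n)^{3/2}$ without tuning and $\log n$ with it.

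**Key Words** Extreme learning machines; Specification testing; Minimax separation rate; Random projections; Sequential design.

# 1 Introduction

Extreme learning machines (ELM) draw their hidden weights at random instead of training them (Huang, Zhu, and Siew [12]). Specification tests have used this device since White [23] and Lee, White, and Granger [17]. Its justification is that almost every hidden unit is correlated with the residual of a misspecified model (Bierens [5]; Stinchcombe and White [21]).

Cho and White [8] introduce a further choice. Their Wald ELM (WELM) test feeds every observation to the same units, whereas their WELM⁺ test gives each observation one unit of its own. They also suggest, without analyzing it, a version with $m$ new units per observation. The lifetime of a hidden unit thus becomes part of the test's design, and only its extreme values, $n$ and $1$, appear to have been considered.

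Our goal is to find the best design. We let each observation pass once through a layer of $m$ units, where $m$ is less than the number $k$ of regressors, and we allow any test based on the residuals and the hidden outputs. The smallest uniformly detectable misspecification of smoothness $s$ then has the following exact order.

| Hidden weights | $m=1$ | $2\le m<k$ |
|---|---|---|
| Common to all observations | $(\log n)^{-s}$ | $(\log n)^{-s}$ |
| Independent across observations | $n^{-2s/(4s+3k-2)}$ | $n^{-2s/(4s+3k-2m)}$ |
| Random, with the best pattern of reuse | $(n/\log^{3/2}n)^{-2s/(4s+2k-1)}$ | $n^{-2s/(4s+2k-m)}$ |
| Tuned sequentially | $(n/\log n)^{-2s/(4s+2k-1)}$ | $n^{-2s/(4s+2k-m)}$ |

Both familiar designs therefore lose a power of $n$. The last two rows also settle, for this problem, the ELM thesis that hidden weights need no tuning. At the level of rates it is true with two or more units and false with one.

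Section 2 defines the problem and discusses related work. Section 3 explains the rates informally, and Section 4 states the results and the tests. Section 5 gives an example, and Section 6 concludes. All proofs are in the Appendix.

# 2 The Data Generating Process (DGP) and Hidden-Layer Designs

Fix integers $1\le m<k$, a smoothness $s>0$, and $\alpha\in(0,1/2)$. Let $B$ be the unit ball of $\mathbb R^k$. The researcher's model for $E[Y_t|X_t]$ is $\Phi(X_t,\theta_*)$, with residual $U_t:=Y_t-\Phi(X_t,\theta_*)$. We treat $\theta_*$ as known until Corollary 1.

**Assumption A1 (DGP):** *The pairs $(Y_t,X_t)$, $t=1,\dots,n$, are IID. $X_t$ has an unknown density $p$ supported in $B$, and $E[1+U_t^2|X_t=x]\,p(x)\le M$ for a known $M\ge2/\mathrm{vol}(B)$.*

Misspecification is described by
$$f(x):=E[U_t|X_t=x]\,p(x),\qquad \hat f(\xi):=\int e^{i\xi'x}f(x)\,dx=E[U_te^{i\xi'X_t}].$$
Let $\|f\|$ be the $L^2(\mathbb R^k)$ norm, and let $\|f\|_{H^s}^2:=(2\pi)^{-k}\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. Among DGPs satisfying A1, we test
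$$\mathcal H_0:f=0\qquad\text{against}\qquad \mathcal H_1(\rho):\ \|f\|_{H^s}\le1,\ \|f\|\ge\rho .$$

**Assumption A2 (Hidden Layer):** *$\Psi:\mathbb R\to\mathbb R$ is measurable and strictly monotone on some open interval. A test is a possibly randomized function of the record, which consists of the residuals, the weights and biases $(\delta_{t,j},b_{t,j})$, and the outputs $\Psi(b_{t,j}+X_t'\delta_{t,j})$, for $t\le n$ and $j\le m$.*

Every nonconstant analytic activation qualifies. With $\theta_*$ known, the WELM and WELM⁺ statistics are functions of such a record.

Let $W_t$ be a $k\times m$ matrix with orthonormal columns whose span $V_t$ contains $\delta_{t,1},\dots,\delta_{t,m}$. The outputs are functions of $W_t'X_t$. Conversely, they determine $W_t'X_t$ if the biases lie in an interval of monotonicity and the weights are small multiples of the columns of $W_t$. We may therefore take the record to be $(U_t,W_t,W_t'X_t)_{t\le n}$, and we call $W_t$ a *layer*. We compare four classes of designs.

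- $\mathsf C$ (common): $W_1=\dots=W_n$, independent of the data.
- $\mathsf F$ (fresh): $W_1,\dots,W_n$ are independent of each other and of the data. Their laws may differ, so deterministic schedules are included, as are WELM⁺ and its $m$-unit version.
- $\mathsf E$ (ELM): $(W_1,\dots,W_n)$ has any joint law independent of the data.
- $\mathsf T$ (tuned): $W_t$ may depend on a random seed, on all $n$ residuals, and on the outputs of observations $1,\dots,t-1$.

For a class $\mathsf D$, let $\rho_n(\mathsf D)$ be the infimum of those $\rho$ for which some design in $\mathsf D$ admits a test with level $\alpha$ under $\mathcal H_0$ and power at least $1-\alpha$ throughout $\mathcal H_1(\rho)$. Probabilities include the randomness of the design.

**Remark:** The constraint is on the width of the layer, that is, on how many numbers are retained from each $X_t$. It is not a bound on total arithmetic. With $m\ge k$, the outputs can determine $X_t$, and the rate is the classical $n^{-2s/(4s+k)}$ (Ingster and Suslina [15]; see also Guerre and Lavergne [11]).

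Three lines of earlier work bear on this problem.

First, one random unit or projection suffices for consistency against a fixed alternative ([5], [21]; Cuesta-Albertos, Fraiman, and Ransford [9]). Lee, Xi, and Zhang [18] recommend many units to reduce sensitivity to the draw, and Huo and Cho [13] use WELM for model selection. These studies do not treat the assignment of units to observations. Ingster, Sapatinas, and Suslina [14] obtain sharp detection boundaries for the planar Radon transform over a different smoothness class. Their white noise model spreads effort evenly over directions, as a fresh design does.

Second, shared randomness is known to help in testing under communication constraints. Suppose that a distribution on $D$ points is tested from messages taking $K$ values. The required sample size is proportional to $D^{3/2}/K$ with private randomness and to $D/\sqrt K$ with shared randomness (Acharya, Canonne, and Tyagi [2]). Sequential interaction does not reduce it further (Acharya, Canonne, Liu, Sun, and Tyagi [1]). Szabó, Vuursteen, and van Zanten [22] give Gaussian and nonparametric results on shared randomness.

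Our polynomial exponents have the same form, and our lower bounds for them adapt ideas from these papers. Their optimal shared-randomness procedures, however, randomly hash or rotate a space whose dimension grows with $n$. A layer has only $km$ weights and cannot do this. Whether it can match them is a geometric question. We show that it can if and only if $m\ge2$.

Third, dividing a budget among a few long trials and many short ones is Levin's work investment strategy (Levin [19]; Goldreich [10]). Acharya, Dharmavarapu, Liu, and Yu [3] recently used it for near-optimal testing with Pauli measurements. The strategy usually costs logarithmic factors. We remove them for $m\ge2$ and determine them for $m=1$.

# 3 A Heuristic Introduction to the Rates

Under $\mathcal H_1(\rho)$, most of the energy $\int|\hat f|^2$ lies at frequencies below $L\asymp\rho^{-1/s}$. These frequencies form about $L^k$ unit cells. A layer with span $V$ reveals $\hat f$ only along $V$, which meets about $L^m$ cells.

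A fresh design reads each cell about $nL^{m-k}$ times. A chi-squared test on all cells therefore needs
$$nL^{m-k}\rho^2\gtrsim L^{k/2}.\tag{1}$$
A layer that is kept captures on average a fraction $L^{m-k}$ of the energy and reads it $n$ times. The noncentrality is the same, but there are only $L^m$ degrees of freedom. This suggests the weaker requirement
$$nL^{m-k}\rho^2\gtrsim L^{m/2}.\tag{2}$$

The average can mislead. A fraction $2^{-\ell}$ of the subspaces may carry $2^\ell$ times the average energy while the rest carry almost none. One must then try $2^\ell$ layers, each on a block $2^\ell$ times shorter. Since $\ell$ is unknown and has about $\log L$ possible values, a logarithmic loss seems unavoidable.

For $m=1$ it is unavoidable, because distinct lines read essentially disjoint sets of high frequencies. For $m\ge2$, a subspace can typically carry excess energy only if much of that energy lies in a narrow sector of the subspace. Testing sectors separately reduces the degrees of freedom again, by enough to make the total cost over $\ell$ a convergent series.

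# 4 Formal Results

Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on $(k,m,s,M,\alpha)$ and on any subscript shown. All our tests are assembled from the following one.

**Lemma 1.** *Let $\psi_1,\dots,\psi_N$ be IID in a real separable Hilbert space, with mean $\mu$. Suppose that $E\|\psi_t\|^2\le\lambda d$ and $E\langle\psi_t,v\rangle^2\le\lambda\|v\|^2$ for all $v$. For $u\ge1$ and $\eta\in(0,1)$ there is a test, depending only on $(N,\lambda,u,\eta)$, that rejects*

*(i) with probability at most $e^{-u}$ if $N\|\mu\|^2\le\lambda$; and*

*(ii) with probability at least $1-\eta$ if $N\|\mu\|^2\ge C_\eta\lambda(\sqrt{du}+u)$.*

The test learns an instrument on half of the sample, as in Kim and Ramdas [16], and applies a median of means to the other half. A single application is rate-optimal for each of the two familiar designs.

**Theorem 1.** *Given A1 and A2,*

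*(i) $\rho_n(\mathsf C)\asymp(\log n)^{-s}$; and*

*(ii) $\rho_n(\mathsf F)\asymp n^{-2s/(4s+3k-2m)}$.*

To do better, we examine how the energy is distributed over directions. For $\rho\le1$ set $L:=(2/\rho)^{1/s}$. Let $\sigma$ and $\sigma_V$ be the uniform probability measures on the unit sphere $\mathbb S\subset\mathbb R^k$ and on $\mathbb S\cap V$. Under $\mathcal H_1(\rho)$, define
$$\mathcal E(\omega):=\int_0^L|\hat f(r\omega)|^2r^{m-1}dr,\qquad w:=\frac{\mathcal E}{\int\mathcal E\,d\sigma},\qquad w_V(D):=\int_{D\cap V}w\,d\sigma_V .$$
Given a layer $W$ with span $V$ and a Borel set $D\subset\mathbb S$, the *sector test* applies Lemma 1 to the functions $\psi_t(\xi):=U_te^{i\xi'W'X_t}$ in $L^2(A)$, where
$$A:=\{\xi\in\mathbb R^m:0<|\xi|\le L,\ W\xi/|\xi|\in D\}.$$
Complex Hilbert spaces are regarded as real ones throughout.

**Lemma 2.** *Given A1, the sector test on $N$ observations, with $\lambda$ a sufficiently large constant, has level $e^{-u}$. Under $\mathcal H_1(\rho)$, $w$ is even, $w\le\Gamma:=CL^{k-1}$, and the test has power at least $1-\eta$ whenever*
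$$N\rho^2w_V(D)\ge C_\eta L^{k-m}\Big(\sqrt{L^m\sigma_V(D)\,u}+u\Big).\tag{3}$$

The next lemma is the geometric fact described in Section 3. Let $D_j(\omega):=\{\zeta\in\mathbb S:|\zeta-\omega|\le2^{1-j}\}$, and let $w_{V,j}:=\sup_{\omega\in\mathbb S\cap V}w_V(D_j(\omega))$. Put $\gamma:=1/(8k)$.

**Lemma 3.** *Let $2\le m<k$, let $w\le\Gamma$ be any even probability density with respect to $\sigma$, and let $V$ be a uniformly distributed $m$-dimensional subspace. With $J:=\lceil2\log_2\Gamma+C\rceil$,*
$$\sum_{j=0}^J\sum_{\ell=0}^{kj}2^\ell\,\mathbb P\big(w_{V,j}\ge c\,2^{\ell-2\gamma j}\big)\ge c .$$

The restriction $\ell\le kj$ is the essential point: rare subspaces need to be examined only in narrow sectors. For $m\ge2$, this leads to the following *block ELM test*, with large constants $K_1,K_2,K_3$ chosen in that order.

- Step 1: For each $0\le j\le J$ and $0\le\ell\le kj$, draw $K_12^\ell$ independent uniform layers.
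- Step 2: Keep each of these layers for its own block of observations, of length
$$N_{j,\ell}:=\big\lfloor K_3\,\rho^{-2}L^{k-m}\,2^{2\gamma j-\ell}(j+1)\big(L^{m/2}2^{-j/2}+1\big)\big\rfloor .$$
- Step 3: In the unit sphere of each layer's span, choose at most $C2^{j(m-1)}$ caps of radius $2^{2-j}$ such that every cap of radius $2^{1-j}$ lies in one of them.
- Step 4: Run the sector test on each cap with $u=K_2(j+1)$ and $\eta=\alpha/2$. Reject $\mathcal H_0$ if any of these tests rejects.

**Theorem 2.** *Given A1 and A2, if $2\le m<k$, then*
$$\rho_n(\mathsf E)\asymp\rho_n(\mathsf T)\asymp n^{-2s/(4s+2k-m)},$$
*and the block ELM test attains this rate.*

With one unit there are no narrower sectors to use, and the two classes separate.

**Theorem 3.** *Given A1 and A2, if $m=1$, then*

*(i) $\rho_n(\mathsf E)\asymp(n/\log^{3/2}n)^{-2s/(4s+2k-1)}$; and*

*(ii) $\rho_n(\mathsf T)\asymp(n/\log n)^{-2s/(4s+2k-1)}$.*

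The test attaining (ii) still draws all its weights at random. It uses the data only to decide how long each unit is kept.

Finally, we allow $\theta_*$ to be estimated, for example on a held-out half of the data.

**Assumption A3 (Estimator):** *$\hat\theta$ is independent of the $n$ observations and the seed. For a known $K_0$, with probability at least $1-\alpha/2$,*
$$\sup_{x\in B}|\Phi(x,\hat\theta)-\Phi(x,\theta_*)|\le K_0n^{-1/2}.$$

**Corollary 1.** *Given A1–A3, the upper bounds of Theorems 1–3 remain valid when $U_t$ is replaced by $\hat U_t:=Y_t-\Phi(X_t,\hat\theta)$, with constants that also depend on $K_0$.*

# 5 A Model Exercise

Consider a model with $k=10$ regressors, alternatives with $s=2$, and $m=2$ units. A common layer detects misspecification of order $(\log n)^{-2}$. Fresh layers detect $n^{-2/17}$, and the block ELM test detects $n^{-2/13}$. Unrestricted access to the regressors gives $n^{-2/9}$. At these three polynomial rates, halving the detectable misspecification multiplies the required sample size by about 362, 91, and 23, respectively.

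Six fresh units per observation are needed to match the two reused ones. In general, equating the exponents shows that $m$ reused units are worth $(k+m)/2$ fresh ones. The $m$-unit version of WELM⁺ suggested in [8] cannot reach the unrestricted rate until $m=k$, however its outputs are processed.

# 6 Conclusion

With a narrow hidden layer, the attainable rate depends on how long each unit is kept. The optimal designs constructed here keep a few layers for a long time and many layers briefly. Once this is done, tuning the weights saves a factor $\sqrt{\log n}$ in sample size with one unit, and at most a constant factor with two or more.

Our results concern IID data with bounded regressors and known $(s,M)$. The tests use conservative finite-sample thresholds, and we have not optimized their constants. Extensions to dependent data and unknown smoothness remain to be studied.

# A Proofs

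We first prove the lemmas of Section 4 and then give two supplementary lemmas for the lower bounds. We ignore the rounding of block lengths. This is harmless because $\|\mu\|^2\le\lambda$ in Lemma 1, so its power condition forces $N\ge C_\eta u$.

*Proof of Lemma 1:* Replacing $u$ by $u+\log(3/\eta)$ changes only $C_\eta$, so assume $e^{-u}\le\eta/3$. Let $q:=\lceil8u\rceil$. If $N<8q$, never reject; (ii) is then vacuous for large $C_\eta$.

Otherwise, let $h$ be the mean of the first $\lfloor N/2\rfloor$ terms. From the remaining terms form $q$ groups of size $N':=\lfloor N/(2q)\rfloor\ge N/(36u)$. Reject if more than half of the group means of $\langle\psi_t,h\rangle$ exceed $3\|h\|\sqrt{\lambda/N'}$.

Given $h$, each group mean differs from $\langle\mu,h\rangle$ by more than $2\|h\|\sqrt{\lambda/N'}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-q/8}\le e^{-u}$. This proves (i), since there $\langle\mu,h\rangle\le\|h\|\sqrt{\lambda/N'}$.

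In case (ii), Chebyshev's and Markov's inequalities give
$$\langle\mu,h\rangle\ge\|\mu\|^2/2,\qquad\|h\|^2\le(3/\eta)(\|\mu\|^2+3\lambda d/N),$$
each with probability at least $1-\eta/3$. For large $C_\eta$, these imply $\langle\mu,h\rangle>5\|h\|\sqrt{\lambda/N'}$, and (ii) follows. ∎

*Proof of Lemma 2:* For $v\in L^2(\mathbb R^m)$ with bounded support, A1 and Plancherel's theorem give
$$E\Big|U_t\int v(\xi)e^{i\xi'W'X_t}d\xi\Big|^2\le M\int_B\Big|\int v(\xi)e^{i\xi'W'x}d\xi\Big|^2dx\le C\|v\|^2.\tag{4}$$
Also $E\|\psi_t\|^2=\mathrm{vol}(A)E[U_t^2]$. Thus Lemma 1 applies with $\lambda=C$, $d=L^m\sigma_V(D)$, and $\mu(\xi)=\hat f(W\xi)$. This gives the level.

Under $\mathcal H_1(\rho)$,
$$(2\pi)^{-k}\int_{|\xi|>L}|\hat f|^2\le L^{-2s}\le\|f\|^2/4.\tag{5}$$
Polar coordinates then yield $\int\mathcal E\,d\sigma\ge cL^{m-k}\|f\|^2$. Hence $\|\mu\|^2\ge cL^{m-k}\rho^2w_V(D)$, which proves the power claim.

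The function $r\mapsto\hat f(r\omega)$ is the Fourier transform of a marginal of $f$, and that marginal has $L^2$ norm at most $C\|f\|$. Therefore $\mathcal E\le CL^{m-1}\|f\|^2$ and $w\le CL^{k-1}$. Since $f$ is real, $w$ is even. ∎

*Proof of Lemma 3:* Write $w(D):=\int_Dw\,d\sigma$ and $\beta_j(\omega):=2^{j(k-m)}w(D_j(\omega))$. Define a law for $(V,\omega)$ by
$$\tilde{\mathbb P}(dV,d\omega):=w(\omega)\,\sigma_V(d\omega)\,\mathbb P(dV).$$
Under $\tilde{\mathbb P}$, $V$ has density $w_V(\mathbb S)$ with respect to $\mathbb P$. Given $\omega$, it is uniform among the subspaces containing $\omega$. We show that each of the following events has $\tilde{\mathbb P}$-probability at least $3/4$:

(a) $w_V(\mathbb S)\ge1/4$;

(b) $w_V(\mathbb S)\le C\sum_{j\ge0}\beta_j(\omega)$;

(c) $w_V(D_j(\omega))\ge c\,2^{-\gamma j}\beta_j(\omega)$ for every $j\ge0$.

The claim for (a) follows from the density of $V$.

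For (b), we use an energy computation familiar from slicing theorems (Mattila [20]). Given $\omega$, a uniform point $\zeta$ of $\mathbb S\cap V$ has a law invariant under rotations fixing $\omega$. Its angle with $\omega$ has density proportional to $\sin^{m-2}$, compared with $\sin^{k-2}$ under $\sigma$. Since $w$ is even,
$$\tilde E[w_V(\mathbb S)|\omega]=c\int\frac{w(\zeta)\,\sigma(d\zeta)}{\sin^{k-m}\angle(\zeta,\omega)}\le C\int\frac{w(\zeta)\,\sigma(d\zeta)}{|\zeta-\omega|^{k-m}}\le C\sum_{j\ge0}\beta_j(\omega).$$
Markov's inequality gives the claim.

For (c), fix $j$. Partition $\mathbb S$ into cells $Q$ of diameter at most $2^{1-j}$ whose enlargements $Q^*:=\bigcup_{\omega\in Q}D_j(\omega)$ have bounded overlap. The Voronoi cells of a maximal $2^{-j}$-separated set will do. The squared distance from a fixed unit vector to $V$ is $\mathrm{Beta}((k-m)/2,m/2)$ under $\mathbb P$, so $\mathbb P(V\cap Q\ne\emptyset)\le C2^{-j(k-m)}$. For $\omega\in Q$ we have $Q\subset D_j(\omega)\subset Q^*$. Thus, for $\epsilon>0$,
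$$\begin{aligned}\tilde{\mathbb P}\big(w_V(D_j(\omega))<\epsilon\beta_j(\omega)\big)&\le\sum_QE\big[w_V(Q)\,1\{w_V(Q)<\epsilon2^{j(k-m)}w(Q^*)\}\big]\\&\le C\epsilon\sum_Qw(Q^*)\le C\epsilon .\end{aligned}$$
Take $\epsilon=c2^{-\gamma j}$ and sum over $j$.

All three events hold with $\tilde{\mathbb P}$-probability at least $1/4$. On their intersection, (b) and $\sum_j2^{-\gamma j}<\infty$ provide a $j$ with
$$\beta_j(\omega)\ge c\,2^{-\gamma j}w_V(\mathbb S).$$
Since $\beta_j\le C\Gamma2^{-j(m-1)}$ and $m\ge2$, (a) implies $j\le J$. Since $\beta_j\le2^{j(k-m)}$, we also have $1/4\le w_V(\mathbb S)\le C2^{kj}$. So $c2^\ell\le w_V(\mathbb S)\le C2^\ell$ for some integer $\ell\in[0,kj]$, and (c) gives $w_{V,j}\ge c2^{\ell-2\gamma j}$. Consequently,
$$\frac14\le\sum_{j\le J}\sum_{\ell\le kj}E\big[w_V(\mathbb S)\,1\{w_V(\mathbb S)\le C2^\ell,\ w_{V,j}\ge c2^{\ell-2\gamma j}\}\big],$$
which proves the lemma. ∎

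For the lower bounds, let $P_0$ make $X_t$ uniform on $B$ and $U_t$ an independent random sign. For $\|g\|_\infty\le1/2$, let $P_g$ have density $1+U_tg(X_t)$ with respect to $P_0$. It satisfies A1, with $f=g/\mathrm{vol}(B)$.

For each design, we construct a prior on $g$ that gives mass $1-o(1)$ to $\mathcal H_1(cL^{-s})$. In these arguments $L\to\infty$ is specified as a function of $n$. If the total variation distance (TV) between the null and mixture laws of the record is at most $1/2-\alpha$, then for large $n$ no test has both the required level and power. All $o(1)$ terms below are uniform over designs.

Fix a smooth even $\chi:\mathbb R^k\to[0,1]$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Let
$$\Omega:=4\pi\sqrt k\,\mathbb Z^k\cap\big([L,2L]\times[0,L]^{k-1}\big),\qquad\phi_\nu(x):=\chi(x)\sin(\nu'x),\qquad g_z:=\sum_{\nu\in\Omega}z_\nu\phi_\nu .$$
Define $a_t\in\mathbb R^\Omega$ by letting $a_{t,\nu}$ be $U_t$ times the average of $\phi_\nu$ over the fiber $\{x\in B:W_t'x=W_t'X_t\}$. Let $\mathcal F_t$ be generated by the seed, all residuals, and the outputs up to $t$. Write $E_{t-1}$ for expectation under $P_0$ given $\mathcal F_{t-1}$.

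**Lemma A1.** *For large $L$ and every design in $\mathsf T$:*

*(i) $c|z|\le\|g_z\|\le C|z|$ and $\|g_z\|_{H^s}\le CL^s|z|$.*

*(ii) The likelihood ratio of the record under $P_{g_z}$ is $\prod_t(1+z'a_t)$. For all $v$, we have $|v'a_t|\le\|g_v\|_\infty$, $E_{t-1}a_t=0$, and $E_{t-1}(v'a_t)^2\le C|v|^2$.*

*(iii) $|a_{t,\nu}|\le C_r(1+\mathrm{dist}(\nu,V_t))^{-r}$ for every $r\in\mathbb N$, and $|a_t|^2\le CL^m$.*

*(iv) Let $\Omega'\subset\Omega$, and let $z/\tau$ be standard Gaussian on a subspace of $\mathbb R^{\Omega'}$ of dimension $D\ge\max(L,\#\Omega'/2)$. With probability $1-O(1/L)$,*
$$\tau^2D/2\le|z|^2\le2\tau^2D\qquad\text{and}\qquad\|g_z\|_\infty\le C\tau\sqrt{D\log L}.$$

*Proof of Lemma A1:* (i) The sines are orthogonal on a period cube contained in $\{|x|\le1/4\}$, and boundedly many period cubes cover the support of $\chi$. This gives the first claim. Leibniz's rule gives the second for integer $s$, and Hölder's inequality on the Fourier side extends it to all $s$.

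(ii) Under $P_0$, given the record, the $X_t$ are independent and uniform on their fibers, because $W_t$ is $\mathcal F_{t-1}$-measurable. Averaging $\prod_t(1+U_tg_z(X_t))$ gives the likelihood ratio. The other claims follow from the oddness of $\phi_\nu$, Jensen's inequality, and (i).

(iii) Fibers meeting the support of $\chi$ have volume at least $c$. Integrating by parts $r$ times along the projection of $\nu$ on $V_t^\perp$ gives the first bound. For $y\ge1$, at most $CL^my^{k-m}$ points of $\Omega$ lie within distance $y$ of $V_t$. Summing with $r=k$ gives the second bound.

(iv) Chebyshev's inequality controls $|z|^2$. Each $g_z(x)$ is Gaussian with variance at most $2\tau^2D$, and $\|\nabla g_z\|_\infty\le CL^{1+k/2}|z|$. Apply a union bound on a net of mesh $L^{-1-k/2}$. ∎

We set $\tau_0^2:=\kappa L^{-2s-k}$, where $\kappa$ is a small constant. By Lemma A1(i), the bounds $|z|^2\asymp\tau_0^2L^k$ obtained below then place $P_{g_z}$ in $\mathcal H_1(cL^{-s})$.

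The next lemma handles tuning. As in [1], we control the posterior mean. Log-concavity gives a bound along the entire path, which Theorem 3 requires.

**Lemma A2.** *Let $n\ge2$, let $I_t\in\{0,1\}$ be predictable, and put $N_t:=\sum_{r\le t}I_r$. Let $a_t$ be adapted vectors with $E_{t-1}a_t=0$, $E_{t-1}(v'a_t)^2\le C|v|^2$ for all $v$, and $|a_t|^2\le dI_t$. Let $z$ be $N(0,\tau^2I)$ conditioned on a symmetric convex body on which $|z'a_t|\le1/2$ always. Put $\Lambda_t:=E_z\prod_{r\le t}(1+z'a_r)$.*

*Then $\Lambda_t=\Lambda_{t-1}(1+\varepsilon_t)$, where $|\varepsilon_t|\le1/2$ and $E_{t-1}\varepsilon_t=0$. If $n\tau^2$ is sufficiently small, there is a stopping time $T$, determined by the path of $(a_t,I_t)$, such that*
$$P(T\le n)\le\frac{C\log n}{d},\qquad E_{t-1}\varepsilon_t^2\le C\tau^4dN_tI_t\quad\text{on }\{t\le T\}.$$
*In particular, if $N_n$ is nonrandom, then $E\Lambda_{n\wedge T}^2\le\exp(C\tau^4dN_n^2)$.*

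*Proof of Lemma A2:* Let $\bar z_t$ and $\Sigma_t$ be the mean and covariance of the posterior, which reweights the prior by $\prod_{r\le t}(1+z'a_r)$. Brascamp and Lieb [6] show that a density proportional to the $N(0,\tau^2I)$ density times a log-concave function has covariance at most $\tau^2I$. Hence $\Sigma_t\le\tau^2I$. Bayes' rule gives
$$\bar z_0=0,\qquad\varepsilon_t=\bar z_{t-1}'a_t,\qquad\bar z_t=\bar z_{t-1}+\frac{\Sigma_{t-1}a_t}{1+\varepsilon_t}.$$
The first claims follow. With $G_t:=2\bar z_{t-1}'\Sigma_{t-1}a_t/(1+\varepsilon_t)$, we also obtain
$$|\bar z_t|^2-|\bar z_{t-1}|^2\le G_t+4\tau^4dI_t .$$
Using $1/(1+\varepsilon)=1-\varepsilon/(1+\varepsilon)$ and the Cauchy–Schwarz inequality,
$$|E_{t-1}G_t|\le C\tau^2|\bar z_{t-1}|^2I_t,\qquad E_{t-1}G_t^2\le C\tau^4|\bar z_{t-1}|^2I_t .$$

Let $T$ be the first $t$ with $|\bar z_t|^2>7\tau^4dN_t$, and let $T=\infty$ if there is none. On $\{t\le T\}$, the stated bound on $E_{t-1}\varepsilon_t^2$ holds. On the same event, $|E_{t-1}G_t|\le\tau^4dI_t$, because $n\tau^2$ is small. The martingale
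$$Z_t:=\sum_{r\le t\wedge T,\ I_r=1}\frac{G_r-E_{r-1}G_r}{\tau^4dN_r}$$
satisfies $EZ_n^2\le(C/d)\sum_{r\le n}1/r$. By Doob's inequality, $\max_{t\le n}|Z_t|\le1$ except with probability $C\log n/d$.

On that event, summation by parts gives $\sum_{r\le t}(G_r-E_{r-1}G_r)\le2\tau^4dN_t$ for $t\le n\wedge T$. Thus $|\bar z_t|^2\le(2+1+4)\tau^4dN_t$ for these $t$, which excludes $T\le n$.

The last claim holds because $\Lambda_{t\wedge T}^2\exp(-C\tau^4d\sum_{r\le t}N_rI_r)$ is a supermartingale. ∎

*Proof of Theorem 1:* (i) *Upper bound.* Draw $\xi$ uniformly from the ball $LB$, and choose a layer whose span contains $\xi$. Apply Lemma 1 to $\psi_t=U_te^{i\xi'X_t}\in\mathbb C$, the moment function of Bierens [4]. It suffices to show that $|\hat f(\xi)|\ge e^{-CL}$ with probability at least $1-\alpha/2$, since we may then take $L=c\log n$.

We use the inequality of Brudnyi and Ganzburg [7]: for a polynomial $P$ of degree at most $q$, a convex body $K\subset\mathbb R^k$, and a measurable $F\subset K$,
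$$\sup_K|P|\le\big(4k\,\mathrm{vol}(K)/\mathrm{vol}(F)\big)^q\sup_F|P|.$$
The complex case follows from the real one by considering $\mathrm{Re}(e^{i\vartheta}P)$.

Let $b:=8k/\alpha$ and $q:=\lceil2ebL\rceil$. The Taylor polynomial $P$ of $\hat f$ of degree $q$ satisfies
$$|\hat f-P|\le CL^q/q!\le C(2b)^{-q}\quad\text{on }LB.$$
Suppose that $|\hat f|\le(2b)^{-q}$ on a fraction at least $\alpha/2$ of $LB$. The inequality then gives $\sup_{LB}|\hat f|\le C2^{-q}$. But (5) implies $\sup_{LB}|\hat f|\ge cL^{-s-k/2}$, a contradiction for large $L$.

*Lower bound.* We use an Ehrenpreis cutoff $\chi_q$. Convolve the indicator of $(3/8)B$ with $q$ copies of a fixed smooth even density, rescaled to have support in $B/(8q)$. Then $0\le\chi_q\le1$, $\chi_q=1$ on $B/4$, and $\chi_q=0$ outside $B/2$. Its derivatives of order $r\le q$ in unit directions are bounded by $(C_0q)^r$, for a constant $C_0\ge1$.

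Fix a small $\epsilon>0$, and set $q:=\lfloor\epsilon L/(eC_0)\rfloor$. Draw $\nu$ uniformly from $L\mathbb S$, and let $g:=\kappa L^{-s}\chi_q(x)\sin(\nu'x)$. As in Lemma A1(i), $P_g\in\mathcal H_1(cL^{-s})$.

Except with probability $C\epsilon$, $\nu$ is at distance at least $\epsilon L$ from the common span. In that case, $q$ integrations by parts bound every fiber average of $g$ by $C(C_0q/(\epsilon L))^q\le Ce^{-q}$. Thus $\mathrm{TV}\le C\epsilon+Cne^{-q}$. Take $L$ to be a large multiple of $\log n$.

(ii) *Upper bound.* Take IID uniform layers and the filtered backprojections
$$\psi_t(x):=U_t\int_{|\xi|\le L}|\xi|^{k-m}e^{i\xi'W_t'(X_t-x)}d\xi,\qquad x\in B,$$
regarded as elements of $L^2(B)$. Polar coordinates give
$$E\int_{\mathbb R^m}F(W_t\xi)|\xi|^{k-m}d\xi=c\int_{\mathbb R^k}F.\tag{6}$$
So $\mu$ is a constant multiple of the part of $f$ with frequencies in $LB$, restricted to $B$. By (5), $\|\mu\|\ge c\rho$.

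Plancherel's theorem gives $E\|\psi_t\|^2\le CL^{2k-m}$. By (4) and (6),
$$E\langle\psi_t,v\rangle^2\le CE\int_{|\xi|\le L}|\xi|^{2(k-m)}|\hat v(W_t\xi)|^2d\xi\le CL^{k-m}\|v\|^2 .$$
Lemma 1, with $\lambda=CL^{k-m}$ and $d=L^k$, shows that $n\rho^2\ge CL^{3k/2-m}$ suffices. This is the stated rate.

*Lower bound.* Following the approach of [2] and [22], we place the prior where the design carries least information. Let $H_t:=E_0[a_ta_t']$, where the expectation includes $W_t$, and let $H:=\sum_tH_t$. Then $\mathrm{tr}H\le CnL^m$. So at least half of the eigenvalues $\lambda_i$ of $H$ are at most $CnL^{m-k}$.

Let $z/\tau_0$ be standard Gaussian on the span of the corresponding eigenvectors, conditioned on $\|g_z\|_\infty\le1/2$. By Lemma A1(iv), the conditioning event has probability $1-o(1)$, and the prior gives mass $1-o(1)$ to $\mathcal H_1(cL^{-s})$.

The $a_t$ are independent under $P_0$. With $\tilde z$ an independent copy of $z$, the mixture likelihood ratio therefore has second moment
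$$E\prod_t(1+z'H_t\tilde z)\le Ee^{z'H\tilde z}\le(1+o(1))\prod_i(1-\tau_0^4\lambda_i^2)^{-1/2},$$
where $i$ runs over the selected eigenvalues. Here $\sum_i\tau_0^4\lambda_i^2\le Cn^2L^{-4s-3k+2m}$. Choosing $L$ so that $n=\epsilon L^{2s+3k/2-m}$ gives $\mathrm{TV}\le C\epsilon+o(1)$ for small $\epsilon$. ∎

*Proof of Theorem 2:* *Upper bound for $\mathsf E$.* Call a layer with indices $(j,\ell)$ *good* if $w_{V,j}\ge c2^{\ell-2\gamma j}$. By Lemma 3, no layer is good with probability at most $e^{-cK_1}$, which is at most $\alpha/2$ for large $K_1$.

The level of the test is at most
$$\sum_{j\ge0}\sum_{\ell\le kj}CK_12^{\ell+j(m-1)}e^{-K_2(j+1)},$$
which is at most $\alpha$ for large $K_2$.

In a good layer, some cap $D$ from Step 3 has $w_V(D)\ge c2^{\ell-2\gamma j}$ and $\sigma_V(D)\le C2^{-j}$. It satisfies (3) for large $K_3$. Hence the power is at least $1-\alpha$.

The number of observations used is at most
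$$C\rho^{-2}L^{k-m}\sum_{j\le J}(j+1)^22^{2\gamma j}\big(L^{m/2}2^{-j/2}+1\big)\le C\rho^{-2}L^{k-m/2},$$
because $2\gamma<1/2$, $J=O(\log L)$, and $2^{2\gamma J}\le CL^{1/2}$. This is at most $n$ when $\rho$ is a large multiple of $n^{-2s/(4s+2k-m)}$.

*Lower bound for $\mathsf T$.* Choose $L$ so that $n=\epsilon L^{2s+k-m/2}$. Let $z$ be $N(0,\tau_0^2I)$ on $\mathbb R^\Omega$, conditioned on $\|g_z\|_\infty\le1/2$. By Lemma A1(iv), this prior gives mass $1-o(1)$ to $\mathcal H_1(cL^{-s})$.

Since $n\tau_0^2\to0$, Lemma A2 applies with $I_t=1$ and $d=CL^m$. We obtain
$$\mathrm{TV}=E_0(1-\Lambda_n)_+\le P_0(T\le n)+E_0|1-\Lambda_{n\wedge T}|\le o(1)+(e^{C\epsilon^2}-1)^{1/2}.$$
Take $\epsilon$ small. As $\mathsf E\subset\mathsf T$, the theorem follows. ∎

*Proof of Theorem 3:* *Upper bounds.* A layer is now a unit vector $\omega$, and $w_V(\mathbb S)=w(\omega)$. Let $\ell$ run from $0$ to $\lceil\log_2\Gamma\rceil+1$. Since $\int w\,1\{w\ge1/2\}\,d\sigma\ge1/2$,
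$$\sum_\ell2^\ell\,\sigma(w\ge2^{\ell-1})\ge1/2.\tag{7}$$
For each $\ell$, draw $K_12^\ell$ independent uniform units. Call such a unit good if $w(\omega)\ge2^{\ell-1}$. All sector tests below use $D=\mathbb S$.

(i) Give each unit a block of length $K_3\rho^{-2}L^{k-1/2}2^{-\ell}\sqrt{\ell+1}$. Test it with $u=K_2(\ell+1)$ and $\eta=\alpha/2$, and reject if any test rejects. The level is at most $\sum_\ell K_12^\ell e^{-K_2(\ell+1)}$. By (7), a good unit is drawn with probability at least $1-e^{-K_1/2}$, and for large $K_3$ it satisfies (3). Suitable constants thus give the required level and power with at most $C\rho^{-2}L^{k-1/2}\log^{3/2}L$ observations.

(ii) Process the units in turn. For the current unit, run sector tests with $u=2$ and $\eta=1/4$ on successive blocks of length $K_3\rho^{-2}L^{k-1/2}2^{-\ell}$. Drop the unit as soon as its acceptances outnumber its rejections. Reject $\mathcal H_0$ if $n$ observations do not suffice to drop all units.

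Under $\mathcal H_0$, each block rejects with probability at most $1/4$. A unit therefore uses at most two blocks on average. The expected total demand is at most $C\rho^{-2}L^{k-1/2}\log L$, and Markov's inequality gives level $\alpha$ once this is at most $\alpha n$.

Under $\mathcal H_1(\rho)$, each block of a good unit rejects with probability at least $3/4$. With unlimited data, that unit would never be dropped with probability at least $2/3$, by the gambler's ruin formula. By (7), the power is at least $1-e^{-K_1/3}$.

Substituting $L=(2/\rho)^{1/s}$ gives both upper bounds.

*Lower bounds: the priors.* Let $R:=\lfloor L^{\min(s/2,\,1/4)}\rfloor$, $J_0:=\lfloor\frac14\log_2R\rfloor$, and $n_0:=L^{2s+k-1/2}$. We will choose $L$ so that $n\le n_0\log^{3/2}L$. For $i=1,\dots,R$, define the wedge
$$\Omega_i:=\Big\{\nu\in\Omega:\frac{2i-1}{4R}\le\frac{\nu_2}{\nu_1}\le\frac{2i}{4R}\Big\},$$
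which has $\#\Omega_i\asymp L^k/R$ points.

Two points of $\Omega$ within distance $\sqrt L$ of the same line through the origin have slopes $\nu_2/\nu_1$ differing by $O(L^{-1/2})=o(1/R)$. We can therefore assign to each $t$ a label $i_t$, determined by $V_t$, such that all other wedges are at distance at least $\sqrt L$ from $V_t$.

For each integer $j\in(J_0,2J_0]$, define a prior with independent blocks $z^{(i)}\in\mathbb R^{\Omega_i}$, and with all other coordinates zero. Put $\pi_j:=2^{-j}$. With probability $1-\pi_j$, the block is zero. Otherwise it is $N(0,2^j\tau_0^2I)$, conditioned on $\|g_{z^{(i)}}\|_\infty\le1/(2R)$.

Then $\|g_z\|_\infty\le1/2$ and $|z|\le C$ always. Since $2^j\le\sqrt R$ and $R\le L^{s/2}$, Lemma A1(iv) shows that each conditioning removes probability $O(1/L)$. The number of nonzero blocks is binomial with mean $R\pi_j\ge\sqrt R$. So $|z|^2\asymp\tau_0^2L^k$ with probability $1-o(1)$, uniformly in $j$, and every prior gives mass $1-o(1)$ to $\mathcal H_1(cL^{-s})$.

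By Lemma A1(iii), the wedges other than $i_t$ contribute $o(1/n)$ to $z'a_t$, uniformly. The mixture likelihood ratio is therefore, uniformly,
$$(1+o(1))\prod_{i=1}^R\big(1-\pi_j+\pi_j\Lambda_n^{(i)}\big).\tag{8}$$
Here $\Lambda^{(i)}$ is the process of Lemma A2 with $I_t=1\{i_t=i\}$, vectors $I_t(a_{t,\nu})_{\nu\in\Omega_i}$, $\tau^2=2^j\tau_0^2$, and $d=CL$. That lemma applies because $n\tau^2\le C(R/L)^{1/2}\log^{3/2}L\to0$.

Denote its stopping time by $T_i$, and let $x_i:=N_n^{(i)}/n_0$. Then
$$\tau^4d\le C4^j/n_0^2,\qquad\sum_ix_i=n/n_0,\qquad\sum_iP_0(T_i\le n)=o(1).\tag{9}$$
The null law of $(x_i)$ does not depend on $j$.

*Lower bound in (i).* Condition on the design, which fixes the $x_i$. The variables $G_i:=1-\pi_j+\pi_j\Lambda^{(i)}_{n\wedge T_i}$ are then independent under $P_0$, with mean one. We have $\sqrt{G_i}\ge1-\pi_j$ and $1-E\sqrt{G_i}\le\mathrm{var}(G_i)$. Lemma A2 and (9) thus give
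$$1-E\sqrt{G_i}\le h_j(x_i),\qquad h_j(x):=\min\big\{2^{-j},\ 4^{-j}(e^{C_14^jx^2}-1)\big\},$$
for a constant $C_1$. Since $(1-y)_+\le2|1-\sqrt y|$ for $y\ge0$,
$$E\Big(1-\prod_iG_i\Big)_+^2\le8\Big(1-\prod_iE\sqrt{G_i}\Big)\le8\sum_ih_j(x_i).$$

We claim that $\sum_{J_0<j\le2J_0}h_j(x)\le Cx/\sqrt{J_0}$. Choose $c_1$ with $C_1c_1^2=(\log2)/2$. The terms with $2^jx>c_1\sqrt{J_0}$ sum to at most $2x/(c_1\sqrt{J_0})$. Each other term is at most $C_1x^22^{J_0/2}\le Cx\sqrt{J_0}\,2^{-J_0/2}$, and there are at most $J_0$ of them. This proves the claim.

Now average over the design and over $j$. By (8) and (9), some $j$ satisfies
$$\mathrm{TV}\le\big(Cn/(n_0J_0^{3/2})\big)^{1/2}+o(1).$$
Choosing $L$ so that $n=\epsilon n_0\log^{3/2}L$, with $\epsilon$ small, proves (i).

*Lower bound in (ii).* Let $S_i$ be the first $t$ at which $t=T_i$, or $\Lambda_t^{(i)}\ge2$, or $2^jN_t^{(i)}\ge n_0$. Put $\bar\Lambda_i:=\Lambda^{(i)}_{n\wedge S_i}$ and $v_{ij}:=E_0\min(2^jx_i,1)^2$. Then $\bar\Lambda_i\le3$, $E_0\bar\Lambda_i=1$, and $2^jN^{(i)}_{n\wedge S_i}\le2n_0$. Summing the conditional variances in Lemma A2 gives
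$$E_0(\bar\Lambda_i-1)^2\le C\tau^4d\,E_0\big(N^{(i)}_{n\wedge S_i}\big)^2\le Cv_{ij}.$$
By Chebyshev's inequality and the definition of $v_{ij}$,
$$P_0(S_i\le n)\le Cv_{ij}+P_0(T_i\le n).$$

Let $\varphi(y):=-\log(1-\pi_j+\pi_jy)$. For $y\ge0$, we have
$$\varphi(y)\le2\pi_j\qquad\text{and}\qquad\varphi(y)\le-\pi_j(y-1)+\pi_j^2(y-1)^2.$$
Also $\varphi(\bar\Lambda_i)\ge-2\pi_j$. It follows that
$$E_0\varphi(\Lambda_n^{(i)})\le E_0\varphi(\bar\Lambda_i)+4\pi_jP_0(S_i\le n)\le C2^{-j}v_{ij}+4P_0(T_i\le n).$$
By (8) and (9), the Kullback–Leibler divergence of the null law from the mixture is at most $C\sum_i2^{-j}v_{ij}+o(1)$.

Finally, $\sum_j2^{-j}\min(2^jx,1)^2\le4x$ for every $x\ge0$. Hence some $j$ has divergence at most $Cn/(n_0J_0)+o(1)$. Choose $L$ so that $n=\epsilon n_0\log L$, with $\epsilon$ small, and apply Pinsker's inequality. ∎

*Proof of Corollary 1:* Construct the tests with $\alpha/2$ in place of $\alpha$, and condition on a value of $\hat\theta$ satisfying the bound in A3.

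Every application of Lemma 1 has $N\le n$ and $\psi_t=U_t\Xi_t$, where $\Xi_t$ depends only on $X_t$ and the design randomness. By A1, the moment bounds proved for $\psi_t$ also hold for $\Xi_t$. They therefore hold for $\hat U_t\Xi_t$, with $\lambda':=2(1+K_0^2)\lambda$ in place of $\lambda$. By the Cauchy–Schwarz inequality, the mean changes by at most $K_0\sqrt{\lambda/n}$ in norm.

Under $\mathcal H_0$, Lemma 1(i) thus applies with $\lambda'$. Under $\mathcal H_1(\rho)$, enlarge the sample-size constants so that the original power condition holds with a sufficiently large multiple of $C_\eta$. The change in the mean is then at most $\|\mu\|/2$, and Lemma 1(ii) applies with $\lambda'$. ∎
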